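# On the Exact Minimax Constant in Prediction of Barron-Class Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction, from $N$ observations, of the autoregression $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$ with $\mathcal N(0,\sigma^2)$ innovations. The function $f$ lies in the Barron class used by Juditsky and Delyon: its Fourier measure has total variation at most $L$, of which at most $N^\nu/\rho$ lies outside the ball of radius $\rho$. For fixed, known $L,\sigma,\nu$ and a stationary process, we prove that the minimax excess risk is

$$(1+o(1))\,L\sigma\sqrt{\frac{(\nu d-1/2)\ln N}{N}},$$

provided that $1/(2\nu)<d\le N^\nu$ and $d\ln N=o(N)$. When $\nu\ge1$, this covers every sequence of orders $d$ for which the expression tends to zero. No bound on the mixing rate is assumed. For fixed $d>1/(2\nu)$ the same formula holds with an arbitrary initial state, and least squares over a convex set of polynomial dimension comes within any prescribed factor $1+\varepsilon$ of it.

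## 1 Introduction

Let $Y_t=(y_t,\dots,y_{t-d+1})^T$. We observe $Y_0$ and

$$y_t=f(Y_{t-1})+e_t,\qquad t=1,\dots,N, \tag{1}$$

where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $Y_0$, and $f$ is unknown. A predictor $\hat f_N$ of $y_{N+1}$ is any function of the observations. Its mean squared error exceeds $\sigma^2$ by $E(\hat f_N-f(Y_N))^2$, which we call its risk.

If $|f|\le L$, the conditional density of $y_t$ is at least $c_0$ times the uniform density on $[-\sigma,\sigma]$, where $c_0=c_0(L/\sigma)>0$. By Doeblin's argument, $(Y_t)$ has a unique invariant law $\pi_f$, and

$$\sup_x\|P(Y_n\in\cdot\mid Y_0=x)-\pi_f\|_{TV}\le(1-c_0^d)^{\lfloor n/d\rfloor}. \tag{2}$$

For $n\le N$, this bound is of no use once $d$ exceeds a multiple of $\ln N$.

### 1.1 Barron's class and earlier work

Juditsky and Delyon [11] considered the following version of the class of Barron [1].

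**Definition 1** *$\mathcal F_N^d(L,\nu)$ is the set of real functions $f(x)=\int e^{i\omega^Tx}F(d\omega)$ on $\mathbf R^d$, where the complex measure $F$ satisfies*

$$\int|F(d\omega)|\le L,\qquad\int_{|\omega|>\rho}|F(d\omega)|\le N^\nu/\rho\quad\text{for all }\rho>0 .$$

Let $R_N$ be the minimax risk over this class when $Y_0\sim\pi_f$. Let $\bar R_N$ be the minimax risk when the supremum also runs over all initial states. Then $R_N\le\bar R_N$.

For fixed $d$, the upper bound of [11] is an absolute constant times

$$L(L+\sigma)\,d\sqrt\nu\,(2\pi)^{d/4}\exp\Big(\frac{d(L+\sigma/2)^2}{4\sigma^2}\Big)\sqrt{\frac{\ln N}N}.$$

The lower bound of [11] is $cL\sigma\sqrt{\ln N/N}$, for $d=\nu=1$ and an unspecified $c$. We determine the exact factor in front of $\sqrt{\ln N/N}$, and we allow $d$ to grow.

For independent observations, the order of the risk over convex hulls is known [12, 16], and [13] gives lower bounds for sinusoidal networks in growing dimension. For dependent observations, Fort, Juditsky and Liang [5] obtain mirror descent bounds in which dependence affects only lower-order terms, and apply them to functional autoregression. These results hold up to constant factors. Exact constants are known for $\ell_p$-balls in the Gaussian sequence model [4] and for sparse regression with independent Gaussian design [7]. We know of no exact constant for the problem of [11], even for $d=1$.

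Our constant is the one suggested by [4] if the class is treated as an $\ell_1$-ball over $N^{\nu d}$ orthogonal cosines of mean square $1/2$. Two features of autoregression make this analogy hard to justify.

First, the unknown function generates the design. The law $\pi_f$ can have large Fourier coefficients at high frequencies, and these frequencies depend on $f$. A cosine at such a *resonant* frequency can have mean square above $1/2$, and bounding it by $1$ costs a factor $\sqrt2$ in the risk. We show that all resonances are generated, through time shifts, by a number of frequencies that does not depend on $d$ or $N$.

Second, consecutive regressors share $d-1$ coordinates. When $d$ is close to $N/\ln N$, the sample contains very few disjoint regressors. We handle this by measuring the separation of two frequencies with the Mahler measure of their difference.

Section 2 gives an aggregation inequality for dependent regressors. Section 3 describes the predictors and states the upper and lower bounds. The proofs are in Section 4.

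## 2 Aggregation algorithm

Consider observations

$$y_t=f(x_t)+e_t,\qquad t=1,\dots,N,$$

with $f$ bounded, adapted to a filtration $(\mathcal F_t)$. Let $\mathcal G$ be a finite set of functions.

**Assumption 1.** The regressor $x_t$ is $\mathcal F_{t-1}$-measurable, and $e_t\sim\mathcal N(0,\sigma^2)$ given $\mathcal F_{t-1}$.

**Assumption 2.** $|g|\le A$ for all $g\in\mathcal G$.

Given a gain $\theta>0$, start from $w_0(g)=1/|\mathcal G|$ and compute

$$\begin{aligned}
\hat g_t&=\frac{\sum_g w_{t-1}(g)g(x_t)}{\sum_g w_{t-1}(g)},\qquad \Delta_t(g)=g(x_t)-\hat g_t,\\
w_t(g)&=w_{t-1}(g)\exp\Big(\theta(y_t-\hat g_t)\Delta_t(g)-\tfrac12\theta^2\sigma^2\Delta_t(g)^2\Big).
\end{aligned}\tag{3}$$

This is a version of Bernstein online aggregation [17], with the second-order term matched to the noise variance.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\tau=\theta(\sigma^2+A^2)<1/2$. Take any fixed probability distribution on $\mathcal G$, with pointwise mean $\bar g(x)$ and variance $v(x)$. Then*

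$$\frac{1-2\tau}N\sum_{t=1}^NE(\hat g_t-f(x_t))^2\le\frac{\ln|\mathcal G|}{\theta N}+\frac1N\sum_{t=1}^NE\Big[\frac{\theta\sigma^2}2v(x_t)+\frac{(f-\bar g)^2(x_t)}\tau\Big]. \tag{4}$$

The variance enters (4) with the small coefficient $\theta\sigma^2/2$. This allows a randomized sparse approximation of $f$ to give the exact constant.

## 3 Main result

From now on $L,\sigma,\nu>0$ are fixed and known, and $N\to\infty$. The order $d=d_N$ satisfies

$$\nu d>1/2,\qquad d\ln N=o(N). \tag{5}$$

Put

$$H=(\nu d-1/2)\ln N,\qquad\psi_N=L\sigma\sqrt{H/N}.$$

Since $d$ is an integer, $H\ge c(\nu)\,d\ln N$ with $c(\nu)>0$.

For $\varepsilon,\omega\in\mathbf R^d$, write $\varepsilon*\omega\in\mathbf R^{2d-1}$ for their convolution. With coordinates numbered from $0$,

$$\sum_{i=0}^{d-1}\varepsilon_i\,\omega^TY_{t-i}=(\varepsilon*\omega)^T(y_t,\dots,y_{t-2d+2})^T. \tag{6}$$

Our predictor aggregates sums of cosines of small amplitude. Resonant cosines receive half the usual amplitude, so twice as many are needed. This is affordable because each takes asymptotically at most half as much information to specify.

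**Algorithm 3.1**

1. Fix $\delta\in(0,1/4)$ and set
$$\theta=\frac{\delta}{\sigma^2+4L^2},\qquad a=\frac2{\theta\sigma}\sqrt{\frac HN},\qquad\kappa=\frac La,$$
$$h=\frac1{\sqrt d\ln N},\qquad p=\Big\lceil\frac{4(1+L^2/\sigma^2)}{\delta^2}\Big\rceil,\qquad T=\frac{\sqrt{pd}}\sigma .$$

2. Let $\Gamma$ and $\Gamma_1$ be the sets of points of $h\mathbf Z^d$ of norm at most $N^{\nu+5}$ and $2N^\nu\ln N$, respectively. With $q=\lceil\ln N\rceil$, define the indexed family
$$D(S)=\{\cos(\omega^Tx+2\pi j/q):\ \omega\in S,\ 0\le j<q\}.$$

3. For a list $\Lambda=(\omega^1,\dots,\omega^m)$ in $\Gamma$, with $0\le m<p$, let $\langle\Lambda\rangle$ be the set of $\omega\in\Gamma$ such that
$$\Big|\varepsilon^0*\omega+\sum_{j=1}^m\varepsilon^j*\omega^j\Big|\le T$$
for some $\varepsilon^0,\dots,\varepsilon^m\in\{-1,0,1\}^d$ with $\varepsilon^0\ne0$.

4. Let $\mathcal G$ consist of all functions
$$a\sum_{i=1}^{k_1}\varphi_i+\frac a2\sum_{i=1}^{k_2}\varphi_i'+a\sum_{i=1}^{k_3}\varphi_i'',\qquad k_1+\frac{k_2}2+k_3\le(1+2\delta)\kappa,\quad k_3\le2\delta\kappa .$$
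Here $\varphi_i\in D(\Gamma_1)$, $\varphi_i''\in D(\Gamma)$, and all $\varphi_i'$ belong to $D(\langle\Lambda\rangle)$ for some one list $\Lambda$. Repetitions are allowed.

5. With this $\mathcal G$ and $x_t=Y_{t-1}$, recursion (3) defines functions $\hat g_t=\mathcal A_t(y_{1-d},\dots,y_{t-1})$. Put $N'=N-\lceil\sqrt N\rceil$ and output
$$\hat f_N=\frac1{N'}\sum_{t=1}^{N'}\mathcal A_t(y_{N-t+2-d},\dots,y_N).$$

The averaging over final segments of the sample follows Han, Jana and Wu [8]. Below, $C$ denotes constants that depend only on $L,\sigma,\nu$.

**Theorem 2** *Assume (5) and $d\le N^\nu$. For every $\delta\in(0,1/4)$ and all large enough $N$, Algorithm 3.1 satisfies*

$$\sup_{f\in\mathcal F_N^d(L,\nu)}E(\hat f_N-f(Y_N))^2\le(1+C\delta)\psi_N \tag{7}$$

*when $Y_0\sim\pi_f$. If in addition $d=o(\ln N)$, then (7) holds uniformly over all initial states.*

Algorithm 3.1 is not computationally efficient, but for fixed $d$ there is a simpler predictor. Define the convex set

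$$K=\Big\{\sum_{\varphi\in D(\Gamma)}c_\varphi\varphi:\ c_\varphi\ge0,\ \ \sum_\varphi c_\varphi\le(1+\delta)L,\ \sum_{\varphi\notin D(\Gamma_1)}c_\varphi\le\delta L\Big\}.$$

Let $\ell=\lceil\ln^2N\rceil$ and $I=\{\ell+1,\dots,\ell(\lfloor N/\ell\rfloor-1)\}$. Let $\tilde g$ minimize $\sum_{t\in I}(y_t-g(Y_{t-1}))^2$ over $g\in K$. For fixed $d$, this is a convex quadratic program of size polynomial in $N$.

**Theorem 3** *Let $d>1/(2\nu)$ and $\delta\in(0,1/4)$ be fixed. For all large enough $N$, the predictor $\tilde g(Y_N)$ satisfies (7) uniformly over all initial states.*

**Comment.** Resonances at high frequencies do occur. Take $d=2$ and $f(Y_{t-1})=L\cos(wy_{t-1})$. As $w\to\infty$, the phase $wy_{t-1}$ becomes uniform modulo $2\pi$. Hence $|E\exp(iy_t/\sigma+iwy_{t-1})|\to e^{-1/2}|J_1(L/\sigma)|$, where $J_1$ is the Bessel function.

### 3.1 Lower bound

No predictor improves the constant in (7). The lower bound does not require $d\le N^\nu$.

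**Theorem 4** *Under (5), $R_N\ge(1-o(1))\psi_N$.*

Letting $\delta\downarrow0$ in Theorem 2 gives the exact asymptotics.

**Corollary** *Under (5) and $d\le N^\nu$,*

$$R_N=(1+o(1))\,L\sigma\sqrt{\frac{(\nu d-1/2)\ln N}N}.$$

*If in addition $d=o(\ln N)$, the same formula holds for $\bar R_N$.*

**Comments:**

1. In the setting $d=\nu=1$ of Theorem 3 of [11], the exact constant is $1/\sqrt2$.
2. The classes increase with $\nu$. For fixed $d$ and $\nu d\le1/2$, the corollary therefore gives $\bar R_N=o(\sqrt{\ln N/N})$. Thus, for fixed $d$, the rate of [11] is optimal exactly when $\nu d>1/2$.
3. For $\nu\ge1$, the only restriction in the formula for $R_N$ is $d\ln N=o(N)$. For $\nu<1$ and $N^\nu<d=o(N/\ln N)$, we prove only the lower bound.

## 4 Proofs

All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $f$. They may depend on auxiliary parameters, such as $\delta$, that stay fixed as $N\to\infty$. Stationary processes are extended to all integer times.

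Let $\gamma$ denote the law of independent $\mathcal N(0,\sigma^2)$ variables. For the law $P_f^{(n)}$ of $n$ consecutive values of the stationary process,

$$\mathrm{KL}(P_f^{(n)}\,\|\,\gamma)\le\frac{n\,Ef^2(Y_0)}{2\sigma^2}. \tag{8}$$

This follows by conditioning on the preceding state, applying the chain rule and using convexity. We also use the standard inequalities

$$E_P\ln\Phi\le\mathrm{KL}(P\|Q)+\ln E_Q\Phi,\qquad P(\mathcal E)\ln\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\ln2, \tag{9}$$

for positive functions $\Phi$ and events $\mathcal E$.

### 4.1 Proof of Theorem 1

**Step 1.** Put $W_t=\sum_gw_t(g)$ and $b_t=f(x_t)-\hat g_t$. Under the weights $w_{t-1}/W_{t-1}$, the variable $\Delta_t(g)$ has mean zero and lies in an interval of length $2A$. Integrating out $e_t$ and applying Hoeffding's lemma gives

$$E\Big[\frac{W_t}{W_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]=\sum_g\frac{w_{t-1}(g)}{W_{t-1}}e^{\theta b_t\Delta_t(g)}\le e^{\theta^2A^2b_t^2/2}.$$

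By Jensen's inequality, $E\ln W_N\le\frac12\theta^2A^2\sum_tEb_t^2$.

**Step 2.** For each $g$ we have $\ln W_N\ge\ln w_N(g)$. Average this over the given distribution and take expectations. With $u_t=(f-\bar g)(x_t)$, Step 1 yields

$$\sum_tE\Big[b_t(b_t-u_t)-\frac{\theta\sigma^2}2\big((b_t-u_t)^2+v(x_t)\big)-\frac{\theta A^2}2b_t^2\Big]\le\frac{\ln|\mathcal G|}\theta .$$

Now use $b_tu_t\le\tau b_t^2+u_t^2/(4\tau)$ and $(b_t-u_t)^2\le2b_t^2+2u_t^2$. Since $\tau+1/(4\tau)\le1/\tau$, we obtain (4). ∎

### 4.2 Proof of Theorem 2

**Step 1.** We first pass to the lattice with a negligible increase of the norm. Let $B=L+\sigma\sqrt{6\ln N}$. We claim that, for large $N$, every $f\in\mathcal F_N^d(L,\nu)$ admits $f_0\in K$ with

$$\sup_{|x|_\infty\le B}|f-f_0|=O(N^{-1}),\qquad\int(f-f_0)^2d\pi_f=O(N^{-2}). \tag{10}$$

The second bound follows from the first, because $\pi_f(|x|_\infty>B)\le2dN^{-3}$.

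Put $b=hB$, so that $db^2\to0$. Let $\chi$ be the trapezoidal function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $s\in[0,1)$, define on $[-\pi,\pi]$

$$r_s(u)=\big(e^{isu}-(1-s)-se^{iu}\big)\chi(u/b).$$

The bracket and its derivative vanish at $0$. Hence $|r_s|\le Cb^2$ and $|r_s'|\le Cb$, on a support of length at most $4b$. The Fourier coefficients therefore satisfy $|\hat r_s(j)|\le Cb^3$ and $\sum_jj^2|\hat r_s(j)|^2\le Cb^3$. By the Cauchy–Schwarz inequality,

$$\sum_{|j|>J}|\hat r_s(j)|\le Cb^{3/2}J^{-1/2}\qquad(J\ge1).$$

Splitting at $J=1/b$ gives $\sum_j|\hat r_s(j)|\le Cb^2$.

For a scalar frequency $w=(n+s)h$ with $n\in\mathbf Z$, and for $|x|\le B$,

$$e^{iwx}=(1-s)e^{inhx}+se^{i(n+1)hx}+e^{inhx}r_s(hx).$$

Truncate the Fourier series of $r_s$ at $J=N^4$ and multiply these identities over the $d$ coordinates. On the cube $|x|_\infty\le B$, this represents $e^{i\omega^Tx}$, up to $O(N^{-1})$, as the sum of two parts:

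- a convex combination of lattice exponentials with frequencies within distance $1$ of $\omega$;
- a combination of lattice exponentials with frequencies within distance $N^4+1$ of $\omega$, and total coefficient mass at most $(1+Cb^2)^d-1=o(1)$.

Integrate against $F$ over $|\omega|\le N^{\nu+1}$. The omitted mass is at most $1/N$. All resulting frequencies lie in $\Gamma$, and the total mass is at most $(1+o(1))L$. The mass outside $\Gamma_1$ is $o(1)$, since $|F|(|\omega|>N^\nu\ln N)\le1/\ln N$.

Finally, take real parts. Each unit complex number is a nonnegative combination of two $q$-th roots of unity, with total weight at most $1/\cos(\pi/q)=1+o(1)$. This gives $f_0\in K$.

**Step 2.** Call $\omega\in\Gamma$ *resonant* if $|\int e^{2i\omega^Tx}\pi_f(dx)|>\delta$. We show that all resonant frequencies lie in a single set $\langle\Lambda\rangle$. The argument adapts Chang's lemma [2] (see [9] for an entropy proof) to the time shifts of a frequency.

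Call a list $(\omega^j)$ *free* if $|\sum_j\varepsilon^j*\omega^j|>T$ whenever the $\varepsilon^j\in\{-1,0,1\}^d$ are not all zero. Suppose that $\omega^1,\dots,\omega^p$ is a free list of resonant frequencies. Choose phases $\alpha_j$ such that $E\cos(2(\omega^j)^TY_0+\alpha_j)>\delta$ under the stationary law, and form the Riesz product

$$\Phi=\prod_{j=1}^p\prod_{i=0}^{d-1}\Big(1+\frac\delta2\cos\big(2(\omega^j)^TY_{-i}+\alpha_j\big)\Big).$$

It depends on $2d-1$ consecutive values. Stationarity and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$E\ln\Phi\ge pd\,\delta^2/4 .$$

Expand $\Phi$ in exponentials. By (6), every term other than the leading $1$ has frequency $2\sum_j\varepsilon^j*\omega^j$ with the $\varepsilon^j$ not all zero. The moduli of the coefficients sum to at most $2^{pd}$. Freeness therefore gives

$$E_\gamma\Phi\le1+2^{pd}e^{-2\sigma^2T^2}\le2 .$$

By (8) and (9), $pd\,\delta^2/4\le dL^2/\sigma^2+\ln2$, which contradicts the choice of $p$.

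Sublists of free lists are free. Thus a longest free list $\Lambda$ of resonant frequencies, possibly empty, has length less than $p$. Adding any resonant $\omega$ destroys freeness, and the offending relation must involve $\omega$. Hence $\omega\in\langle\Lambda\rangle$.

**Step 3.** We prove that, for large $N$,

$$\ln|\mathcal G|\le(1+C\delta)\kappa H. \tag{11}$$

By comparison of volumes, any ball of radius $\rho$ in $\mathbf R^d$ contains at most

$$\big(C(1+\rho/(h\sqrt d))\big)^d=\big(C(1+\rho\ln N)\big)^d$$

points of $h\mathbf Z^d$. Also $\kappa\to\infty$ and $\ln\kappa=\frac12\ln N+o(H)$. Therefore

$$\ln\big(1+|D(\Gamma_1)|/\kappa\big)\le(1+o(1))H,\qquad\ln\big(1+|D(\Gamma)|\big)\le CH. \tag{12}$$

To count $\langle\Lambda\rangle$, fix $\varepsilon^0,\dots,\varepsilon^m$. There are at most $3^{pd}$ choices. Keep the $d$ consecutive coordinates of $\varepsilon^0*\omega$ that start at the first nonzero index of $\varepsilon^0$. They are obtained from $\omega$ by a triangular integer matrix with diagonal entries $\pm1$. This matrix maps $h\mathbf Z^d$ injectively into itself, and the image of $\omega$ must lie in a given ball of radius $T$. Hence

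$$\ln\big(1+|D(\langle\Lambda\rangle)|\big)\le\tfrac12d\ln d+o(H)\le(\tfrac12+o(1))H. \tag{13}$$

For the last inequality, note that $d\ln d=o(H)$ when $d\le\ln N$. When $\ln N<d\le N^\nu$, we have $d\ln d\le\nu d\ln N=(1+o(1))H$. This is the only use of the condition $d\le N^\nu$.

The number of multisets of size $k$ from $M$ objects is at most

$$\binom{M+k}k\le(1+M/\kappa)^k(1+\kappa/M)^M\le(1+M/\kappa)^ke^\kappa .$$

The choices of $\Lambda$ and $(k_1,k_2,k_3)$ contribute at most $p\ln(1+|\Gamma|)+3\ln(1+3\kappa)=o(\kappa H)$ to $\ln|\mathcal G|$. By (12) and (13),

$$\ln|\mathcal G|\le\max_{k_1,k_2,k_3}\big[(k_1+k_2/2)H+Ck_3H\big]+o(\kappa H),$$

which gives (11).

**Step 4.** We now use Maurey's sampling argument, as in [1], with two amplitudes. Let $g=\sum c_\varphi\varphi\in K$. Divide its terms into three groups: non-resonant with frequency in $\Gamma_1$, resonant, and the rest. Denote their masses by $m_1,m_2,m_3$, and put $a_1=a_3=a$ and $a_2=a/2$.

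For group $i$, draw $k_i=\lceil m_i/a_i\rceil$ independent terms. Each equals $a_i\varphi$ with probability $c_\varphi/(k_ia_i)$, for $\varphi$ in the group, and equals zero otherwise. Their total has mean $g$. It belongs to $\mathcal G$ by Step 2, because $m_3\le\delta L$ and $\kappa\to\infty$. Its variance satisfies

$$v(x)\le\sum_{i=1}^3a_i\sum_{\varphi\text{ in group }i}c_\varphi\varphi^2(x).$$

Let $\mu$ be any probability measure such that

$$\Big|\int e^{2i\omega^Tx}\mu(dx)\Big|\le2\delta\quad\text{for every non-resonant }\omega\in\Gamma. \tag{14}$$

Then $\int\varphi^2d\mu\le\frac12+\delta$ in the first group, and

$$\int v\,d\mu\le(\tfrac12+\delta)am_1+\tfrac12am_2+am_3\le(1+6\delta)\frac{aL}2. \tag{15}$$

**Step 5.** Apply Theorem 1 to the stationary process, with $A=2L$, $\tau=\delta$, and the distribution constructed in Step 4 for $g=f_0$. Condition (14) holds for $\mu=\pi_f$. The choice of $a$ gives

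$$\frac{\kappa H}{\theta N}=\frac{\theta\sigma^2aL}4=\frac{\psi_N}2. \tag{16}$$

From (10), (11) and (15), we conclude that

$$\frac1N\sum_{t=1}^NE(\hat g_t-f(Y_{t-1}))^2\le(1+C\delta)\psi_N .$$

By stationarity, the $t$-th summand of $\hat f_N$ has risk $E(\hat g_t-f(Y_{t-1}))^2$. Convexity and $N'/N\to1$ prove (7).

The loss of $\hat f_N$ is bounded and depends only on the states $Y_t$ with $t>\sqrt N$. If $d=o(\ln N)$, then by (2) a change of the initial law alters the risk by $O(N^{-2})$. This proves the second assertion. ∎

### 4.3 Proof of Theorem 3

**Step 1.** Put $n=|I|$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm over $t\in I$. Split $I$ into its $\ell$ residue classes modulo $\ell$. By (2), the regressors in each class are within $O(N^{-3})$, in total variation, of an independent sample from $\pi_f$.

With probability $1-O(N^{-1})$, the following four statements hold.

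(a) All regressors lie in the cube $|x|_\infty\le B$.

(b) Their empirical measure satisfies (14).

(c) For all $G\in\mathcal G$,
$$\langle e,G-f_0\rangle_n\le\frac{\theta\sigma^2}2\|G-f_0\|_n^2+\frac{\ln|\mathcal G|+\ln N}{\theta n}.$$

(d) For all $g\in K$,
$$\int(g-f_0)^2d\pi_f\le(1+\delta)\|g-f_0\|_n^2+\frac{C\ln^6N}{\delta N}.$$

Statement (a) is a Gaussian tail bound. Statement (b) follows from Hoeffding's inequality in each residue class, since $|\Gamma|$ is polynomial in $N$. Statement (c) follows from the Gaussian exponential martingale and a union bound.

For (d) we use Theorem 1 of [15], in the following form. Consider $n'$ independent, identically distributed observations, a class with worst-case Rademacher complexity $\mathcal R$, and squared loss bounded by $b$. With probability at least $1-\eta$, every member of the class with empirical risk $\hat r$ has risk at most

$$\hat r+C\big(\sqrt{\hat r\Delta}+\Delta\big),\qquad\Delta=\mathcal R^2\ln^3n'+\frac{b\ln(1/\eta)}{n'}.$$

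The set $K$ lies in the convex hull of polynomially many bounded functions, so $\mathcal R^2\le C\ln N/n'$. Apply the result with responses $f_0(x)$, $n'=n/\ell$ and $\eta=N^{-2}$. Averaging over the residue classes gives (d).

**Step 2.** Since $K$ is convex and contains $f_0$, we have $\langle y-\tilde g,f_0-\tilde g\rangle_n\le0$. By (a) and (10),

$$\|\tilde g-f_0\|_n^2\le\langle e,\tilde g-f_0\rangle_n+O(N^{-1}).$$

Average (c) over the distribution with mean $\tilde g$ from Step 4 of Section 4.2. This is allowed because (c) holds for all $G$ simultaneously. Using (b), (11), (15) and (16), we get

$$\langle e,\tilde g-f_0\rangle_n\le\frac\delta2\|\tilde g-f_0\|_n^2+(1+C\delta)\psi_N .$$

Together with (d) and (10), these inequalities give $E\int(\tilde g-f)^2d\pi_f\le(1+C\delta)\psi_N$. Finally, $\tilde g$ uses no observation after time $N-\ell$. By (2), the conditional law of $Y_N$ given $\tilde g$ is within $O(N^{-3})$ of $\pi_f$. ∎

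### 4.4 Proof of Theorem 4

The prior places one cosine in each of $k$ groups of frequencies, as in a sparse superposition code [10]. We show that the observations supply information about $f$ at nearly the largest rate its mean square permits, up to time $(1+\epsilon)N$. This forces the Bayes risk at time $N$ to be nearly the whole mean square. The passage from information to risk is related to the all-or-nothing phenomenon of [14].

**Step 1.** Fix $\epsilon\in(0,1)$. In this proof we use the new notation

$$n=\lceil(1+\epsilon)N\rceil,\qquad k=\Big\lceil\frac L{2\sigma}\sqrt{\frac nH}\Big\rceil,\qquad a=\frac Lk,\qquad V=\frac{ka^2}2 .$$

Then $k\to\infty$, $k\le\sqrt N$ for large $N$, and

$$\frac{na^2}{4\sigma^2}=(1+o(1))H,\qquad V=(1+o(1))L\sigma\sqrt{H/n}. \tag{17}$$

Let $s=\min(d,\lceil1/\nu\rceil)$, $m=d-s$ and $\Omega=N^\nu/L$. Note that $s$ is bounded and $\nu s>1/2$. The lattice $(\ln N)\mathbf Z^s$ has $N^{\nu s-o(1)}$ points in $(0,\Omega/(2\sqrt s)]^s$. Among them choose disjoint sets $U_1,\dots,U_k$ of a common size $J=N^{\nu s-1/2-o(1)}$.

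Let $\Pi_j$ be the uniform distribution on $U_j\times[-r,r]^m$, where $r=\Omega/(2\sqrt m)$. The second factor is absent if $m=0$. Draw $\omega_j=(u_j,v_j)\sim\Pi_j$ independently and set

$$f(x)=a\sum_{j=1}^k\cos(\omega_j^Tx).$$

Since $|\omega_j|\le\Omega$, we have $f\in\mathcal F_N^d(L,\nu)$. Given $f$, the process is stationary, and $\mathcal F_t$ denotes its past up to time $t$.

Call a frequency $\xi$ *fresh* if its first $s$ coordinates form a nonzero point of $(\ln N)\mathbf Z^s$. Integrating out the innovation that multiplies the first nonzero coordinate gives

$$\big|E_f[e^{i\xi^TY_t}\mid\mathcal F_{t-s}]\big|\le\eta:=\exp(-\tfrac12\sigma^2\ln^2N). \tag{18}$$

All $\omega_i+\omega_j$ are fresh, and so are $\omega_i-\omega_j$ for $i\ne j$. Thus

$$E_f[f^2(Y_t)\mid\mathcal F_{t-s}]=V+O(\eta)=(1+o(1))V. \tag{19}$$

**Step 2.** For $\omega=(u,v)$ in the support of $\Pi_1$, consider the statistic

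$$S(\omega)=\sum_{t=1}^ny_t\cos(\omega^TY_{t-1}).$$

We have

$$f(x)\cos(\omega^Tx)=\frac a2\mathbf 1_{\{u=u_1\}}\cos((\omega_1-\omega)^Tx)+g_\omega(x),$$

where $g_\omega$ is a combination of cosines with fresh frequencies and total mass at most $L$. Accordingly,

$$S(\omega)=\frac a2\mathbf 1_{\{u=u_1\}}\sum_{t=1}^n\cos((\omega_1-\omega)^TY_{t-1})+Z(\omega), \tag{20}$$

with $Z(\omega)=\sum_tg_\omega(Y_{t-1})+\sum_te_t\cos(\omega^TY_{t-1})$. We claim that for each fixed $\lambda\in(0,1]$, uniformly in $f$ and $\omega$,

$$P_f\big(|Z(\omega)|\ge\lambda an/2\big)\le e^{-(\lambda^2-o(1))H}. \tag{21}$$

We use Freedman's inequality [6]. A martingale started at zero, with increments bounded by $b$ and conditional variances summing to at most $w$, exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2w+2bz))$.

Fix $\alpha\in(0,\lambda/2)$. By (18) and (19), given $\mathcal F_{t-s}$, the variable $g_\omega(Y_t)$ has mean $O(\eta)=o(a)$ and second moment at most $Ca$. Freedman's inequality in each residue class modulo $s$ gives

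$$P_f\Big(\Big|\sum_tg_\omega(Y_{t-1})\Big|\ge\alpha an\Big)\le2s\,e^{-c_\alpha an}.$$

Since $2\omega$ is fresh, the same argument shows that $\sum_t\cos^2(\omega^TY_{t-1})\le(1+\alpha)n/2$, except with probability at most $2s\,e^{-c_\alpha n}$. Both exceptional probabilities are negligible in (21), because $an/H\to\infty$.

By the Gaussian exponential martingale, the probability that this bound on the sum of squares holds and $|\sum_te_t\cos(\omega^TY_{t-1})|\ge(\lambda-2\alpha)an/2$ is at most

$$2\exp\Big(-\frac{(\lambda-2\alpha)^2}{1+\alpha}\cdot\frac{na^2}{4\sigma^2}\Big).$$

Using (17) and letting $\alpha\downarrow0$ proves (21).

**Step 3.** Suppose $m\ge1$. We need to control the first term in (20). Identify $\xi\in\mathbf R^m$ with the polynomial $\xi(z)=\sum_{l<m}\xi_lz^l=c\prod_i(z-z_i)$. Its Mahler measure is $M(\xi)=|c|\prod_i\max(1,|z_i|)$. Fix $\beta\in(0,1/8)$. We prove two facts.

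*(i) For $v_1\in[-r,r]^m$ and $v$ uniform on this cube,*

$$P\big(M(v_1-v)\le\ln N\big)\le(C_\beta\ln N/\Omega)^{(1-\beta)m}. \tag{22}$$

The volume of the Mahler ball is known exactly [3], but a short argument suffices here. First,

$$\prod_{\zeta^m=1}|\xi(\zeta)|=|c|^m\prod_i|z_i^m-1|\le(2M(\xi))^m .$$

Next, the density of $\xi=v_1-v$ is at most $C^m$ times that of $\mathcal N(0,r^2I_m)$. Under this Gaussian law, the values $\xi(\zeta)$ are independent apart from conjugate pairs, and $E|\xi(\zeta)|^2=\Omega^2/4$. They are real Gaussian for $\zeta=\pm1$ and circular complex Gaussian otherwise. The negative moments of order $1-\beta$ in the real case, and $2(1-\beta)$ in the complex case, are finite. Hence

$$E\prod_{\zeta^m=1}|\xi(\zeta)|^{-(1-\beta)}\le(C_\beta/\Omega)^{(1-\beta)m}.$$

Markov's inequality gives (22).

*(ii) If $M(\xi)>\ln N$ and $N$ is large, then under $\gamma$ the moving average $X_t=\sum_l\xi_ly_{t-l}$ satisfies*

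$$\gamma\Big(\sum_{t=1}^n\cos X_t\ge\beta n\Big)\le e^{-c_\beta n}. \tag{23}$$

We use the classical spectral factorization. Replace each factor $z-z_i$ with $|z_i|<1$ by $1-\bar z_iz$. The new polynomial is real and has the same modulus on the unit circle, so it defines a Gaussian moving average with the same law. Its constant term has modulus $M(\xi)$. In this representation, the conditional mean of $\cos X_t$ given the earlier innovations is at most $\eta$ in modulus. Azuma's inequality gives (23).

**Step 4.** Write $\mathcal D_t=(y_{1-d},\dots,y_t)$. We show that, uniformly in $j$, the mutual information satisfies

$$I(\omega_j;\mathcal D_n)\ge(1-o(1))H. \tag{24}$$

The argument is the same for every $j$, so take $j=1$. The set

$$\mathcal L=\{\omega\in\operatorname{supp}\Pi_1:\ S(\omega)\ge(1-\beta)an/2\}$$

depends only on $\mathcal D_n$. By (20) and (21), it contains $\omega_1$ with probability tending to one. Every $\omega\in\mathcal L$ falls into at least one of three cases.

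1. *$Z(\omega)\ge(1-2\beta)an/2$.* By (21) and Markov's inequality, the $\Pi_1$-measure of these $\omega$ is at most $e^{-(1-5\beta)H}$ with probability tending to one.

2. *$u=u_1$, and either $m=0$ or $M(v_1-v)\le\ln N$.* By (22), these $\omega$ have measure at most
$$J^{-1}(C_\beta\ln N/\Omega)^{(1-\beta)m}\le e^{-(1-\beta-o(1))H}.$$

3. *$u=u_1$, $M(v_1-v)>\ln N$, and the sum of cosines in (20) is at least $\beta n$.* For fixed $f$, let $\mathcal E$ be the event that these $\omega$ have measure greater than $e^{-c_\beta n/2}$. By (23) and Markov's inequality, $\gamma(\mathcal E)\le e^{-c_\beta n/2}$. By (8) and (19), the divergence from $\gamma$ of the law of $\mathcal D_n$ given $f$ is $O(nV)=o(n)$. Thus (9) gives $P_f(\mathcal E)\to0$.

Since $H=o(n)$, the event

$$\{\omega_1\in\mathcal L,\ \ \Pi_1(\mathcal L)\le e^{-(1-6\beta)H}\}$$

has probability tending to one. Under the product of the laws of $\omega_1$ and $\mathcal D_n$, its probability is at most $e^{-(1-6\beta)H}$. Applying (9) and letting $\beta\downarrow0$ proves (24).

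**Step 5.** Let $\vartheta=(\omega_1,\dots,\omega_k)$. Its components are independent, so (24) and (17) give

$$I(\vartheta;\mathcal D_n)\ge\sum_{j=1}^kI(\omega_j;\mathcal D_n)\ge(1-o(1))\frac{nV}{2\sigma^2}. \tag{25}$$

Let $r_t=E\operatorname{Var}(f(Y_t)\mid\mathcal D_t)$ be the Bayes risk at time $t$. By (19), $r_t\le(1+o(1))V$. Also $r_{t+1}\le r_t$, because the process is stationary and a predictor may discard the oldest observation.

Comparing the conditional law of $y_{t+1}$ with $\mathcal N(E[f(Y_t)\mid\mathcal D_t],\sigma^2)$ gives

$$I(\vartheta;y_{t+1}\mid\mathcal D_t)\le\frac{r_t}{2\sigma^2}.$$

By (8) and (19), $I(\vartheta;\mathcal D_0)\le(1+o(1))dV/(2\sigma^2)$. The chain rule and (25) now yield

$$(1-o(1))\,nV\le(1+o(1))\,dV+\sum_{t=0}^{n-1}r_t\le(1+o(1))(N+d)V+(n-N)\,r_N .$$

Since $d=o(N)$ and $n-N\ge\epsilon N$, it follows that

$$R_N\ge r_N\ge(1-o(1))V=(1-o(1))\frac{\psi_N}{\sqrt{1+\epsilon}}.$$

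Letting $\epsilon\downarrow0$ completes the proof. ∎
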